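# Distributed Mean Estimation with Imperfect Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols for distributed mean estimation handle worst-case data by relying on perfect coins. We ask what can be achieved when the coins are also worst case, subject only to a bound on their entropy. Suppose that $n$ clients hold vectors in the $d$-dimensional unit ball, send $c=bnd$ bits in total, and share a seed of $h+\Delta$ bits with min-entropy $h$. We first determine the minimax mean squared error (MSE), up to universal constants, for all parameters. For $c\le nd$ it is $\Theta(\min(1,(d+\Delta+nd2^{-h})/c))$. We then find exact asymptotic constants. In particular, if $\Delta=\lambda nd$, the minimax MSE tends to $(1-4^{-\lambda})/(4^b-4^{-\lambda})$. The same analysis gives the error exponent of the problem with perfect coins: the smallest worst-case probability that the squared error exceeds $\varepsilon<4^{-b}$ is $\big(\frac{1-4^b\varepsilon}{1-\varepsilon}+o(1)\big)^{nd/2}$. Simultaneous protocols attain all of these bounds. The lower bounds come from a rearrangement inequality and allow arbitrary interaction.

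## 1 Introduction

### 1.1 Background

In distributed mean estimation, client $i$ holds $X_i\in\mathbb R^d$, and a server uses short messages from the clients to approximate
$$\bar X=\frac1n\sum_{i=1}^nX_i .$$
Suresh, Yu, Kumar and McMahan [1] studied this task without any distributional assumption on $X^n=(X_1,\dots,X_n)$. For vectors in the unit ball, and budgets $c$ up to a small multiple of $nd$, they obtained the minimax MSE $\Theta(\min(1,d/c))$.

In this model all of the probability lies in the protocol. The quantization errors cancel because the rounding, the rotation and the sampling use uniform bits that are independent of the data. This assumption can fail. A generator may be biased. A seed may also be reused in an iterative algorithm, so that later inputs depend on it.

We therefore treat the coins the way [1] treats the data. The protocol is told that its seed has some entropy, and it must work for every distribution with that entropy. We determine how much entropy is needed, how much may be missing, and what each missing bit costs.

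### 1.2 Model

As in [1], $S^d$ denotes the Euclidean unit ball of $\mathbb R^d$, and $X_i\in S^d$ for all $i$. All parties see a seed $U\in\{0,1\}^{h+\Delta}$ and have no other randomness. A distribution of $U$ is *admissible* if it gives each string probability at most $2^{-h}$. This is the weak source model of [2], with *min-entropy* $h$ and *deficiency* $\Delta$. The protocol knows the integers $h$ and $\Delta$, but not the distribution.

A protocol has cost $c$ if the clients never send more than $c$ bits in total. (Reference [1] counts expected bits.) We write $b=c/(nd)$. If $\hat X$ is the server's estimate, the minimax MSE is
$$\mathcal E(c,h,\Delta)=\inf_{\text{protocols of cost }c}\ \sup_{X^n}\ \sup_{U\text{ admissible}}\mathbb E\|\hat X-\bar X\|^2 .$$

Our protocols are simultaneous, and their message lengths depend only on the seed. Our lower bounds use only the following property. For each seed, $(S^d)^n$ is partitioned into at most $2^c$ measurable *boxes* $A_1\times\dots\times A_n$, and $\hat X$ is constant on each box. Interactive blackboard protocols have this property, so all results hold with or without interaction.

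We also study confidence under unlimited perfect public randomness. Let $\mathcal Q(c,\Delta)$ be the infimum of all $\varepsilon$ for which some such protocol of cost $c$ satisfies
$$\Pr\big[\|\hat X-\bar X\|^2>\varepsilon\big]\le2^{-\Delta}\quad\text{for every }X^n .$$
Then
$$\mathcal E(c,h,\Delta)\ge\max\big\{\mathcal Q(c,\Delta),\ 2^{-8}\mathcal Q(c,8)\big\}.\tag{1}$$
Indeed, if $2^h$ seeds give squared error above $\varepsilon$ on some input, the uniform distribution on these seeds is admissible and has MSE above $\varepsilon$. The second term is Markov's inequality for a uniform seed.

Throughout, we use the functions
$$F_b(t)=\frac{t}{4^b-1+t},\qquad I(u)=u-1-\ln u .$$

### 1.3 Results and discussion

#### 1.3.1 Algorithms

**Sampled sign quantization.** As a warm-up, Section 2.1 shows that the Hadamard rotation and the client sampling of [1] can both have MSE of order $d\Delta/c$. In Section 2.2 we show that sampling a fresh client for every transmitted bit replaces the product $d\Delta$ by the sum $d+\Delta$.

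**Rotated spherical quantization.** To reach the exact constants, each client applies its own rotation and then a spherical code. The server shrinks the average by a factor that depends on $\Delta$. We bound the tails of this protocol in Theorem 3.

**Seed tables.** In Section 4 we convert both protocols so that they need very little entropy.

#### 1.3.2 Minimax MSE

Corollary 1 and Theorem 4 give the minimax rate.

**Theorem 1.** *For all integers $n,d\ge1$ and $c,h,\Delta\ge0$,*
$$\mathcal E(c,h,\Delta)=\Theta\big(F_b(t)\big),\qquad t=\min\Big(1,\ \frac1n+\frac{\Delta}{nd}+2^{-h}\Big),$$
*with universal constants. In particular, for $1\le c\le nd$,*
$$\mathcal E(c,h,\Delta)=\Theta\Big(\min\Big(1,\ \frac{d+\Delta+nd\,2^{-h}}{c}\Big)\Big).$$
*For $\Delta\ge8$, the same formulas without the terms containing $2^{-h}$ hold for $\mathcal Q(c,\Delta)$.*

Thus, for $d\ll c\le nd$, the rate $d/c$ survives exactly when $h\ge\log_2n-O(1)$ and $\Delta=O(d)$. The entropy required depends only on the number of clients, and the deficiency tolerated depends only on the dimension.

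Corollary 2 and Theorems 5 and 6 give the constants.

**Theorem 2.** *Fix $b>0$ and let $c=\lfloor bnd\rfloor$.*

*(a) If $n,d,h\to\infty$ at any relative speeds and $\Delta/(nd)\to\lambda\in(0,\infty)$, then*
$$\mathcal E(c,h,\Delta)\to\frac{1-4^{-\lambda}}{4^b-4^{-\lambda}} .$$

*(b) Let $\ell>0$, and let $u>1$ solve $I(u)=\ell\ln4$. If first $d,h\to\infty$ with $\Delta/d\to\ell$, and then $n\to\infty$, then*
$$n\,\mathcal E(c,h,\Delta)\to\frac{u}{4^b-1}.$$
*The inner limit may be taken as either a lower or an upper limit.*

*Both statements also hold for $\mathcal Q(c,\Delta)$.*

For small $b$ and $\lambda$, the limit in (a) is close to $\Delta/(c+\Delta)$. Inverting (a) for $\mathcal Q$ gives the error exponent. For fixed $0<\varepsilon<4^{-b}$ and $n,d\to\infty$,
$$\inf_{\text{protocols}}\ \sup_{X^n}\Pr\big[\|\hat X-\bar X\|^2>\varepsilon\big]=\Big(\frac{1-4^b\varepsilon}{1-\varepsilon}+o(1)\Big)^{nd/2}.\tag{2}$$

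Work since [1] has improved the constants with perfect coins, for example in [3, 4]. Scalar quantizers with few, but uniform, random bits are studied in [5, 6, 7]. High-probability guarantees for quantized i.i.d. samples appear in [8, 9]. Error exponents are classical for a single memoryless source [10], and [11] bounds them in the presence of side information. To our knowledge, neither the minimax rate under weak randomness nor the exponent (2) was known.

The closest work on weak randomness is in complexity theory. Ball, Goldreich and Malkin [12] give general bounds for two-party communication with defective coins. For $d=1$ and $c\le n$, Theorem 1 is a communication analogue of the optimal bounds for samplers and extractors [13, 14, 15]. Applying a sampler to whole clients, however, gives only $d(1+\Delta)/c$, and the sampler lower bounds count queries rather than bits.

Sections 2 and 3 analyze the two quantizers, and Section 4 adapts them to weak seeds. Section 5 proves the lower bounds. Section 6 discusses seed reuse and what remains open.

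## 2 Sampled sign quantization

### 2.1 Warm-up: Hadamard rotation and client sampling

Conditioning a uniform string on an event of probability at least $2^{-\Delta}$ gives a source of deficiency at most $\Delta$. Two devices from [1] are sensitive to such conditioning.

**Lemma 1.** *(a) Let $d$ and $\Delta\le d/2$ be powers of two. There are an input and a source of deficiency $\Delta$ on which the stochastic rotated quantization of [1], with two levels, has MSE $(\Delta-1)/n$.*

*(b) Suppose that each client participates independently with probability $p\le1/2$, as in [1, Section 5]. There are an input and a source of deficiency at most $2np$ on which the MSE is $1$.*

*Proof.* (a) Give every client the unit vector $\Delta^{-1/2}\,e_1\otimes(0,1)\otimes\mathbf 1_\Delta$, where $e_1\in\mathbb R^{d/(2\Delta)}$. Condition the $\Delta$ random signs on its support to be $+1$. The rotated vector is then $\sqrt{\Delta/d}\;\mathbf 1\otimes(1,-1)\otimes e_1$. Each of its $d-d/\Delta$ zero entries is rounded to $\pm\sqrt{\Delta/d}$, so each client has variance $\Delta-1$.

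(b) Give every client the same unit vector. Condition on no client participating, which has probability $(1-p)^n\ge2^{-2np}$. The estimate is then zero. ∎

The cost is of order $nd$ in (a) and $npd$ in (b). In both cases the MSE is of order $d\Delta/c$.

### 2.2 One client per bit

Call a random vector $Z\in\mathbb R^d$ *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{\langle w,Z\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$. The next lemma is standard [16].

**Lemma 2.** *If $Z$ is $\sigma^2$-sub-Gaussian, then $\mathbb E\exp(\|Z\|^2/(4\sigma^2))\le2^{d/2}$. Moreover, for $u>1$,*
$$\Pr[\|Z\|^2>u\sigma^2d]\le e^{-dI(u)/2}.$$

*Proof.* Let $G$ be an independent standard Gaussian vector. For $0<s<1$,
$$\mathbb Ee^{s\|Z\|^2/(2\sigma^2)}=\mathbb Ee^{\sqrt s\langle G,Z\rangle/\sigma}\le\mathbb Ee^{s\|G\|^2/2}=(1-s)^{-d/2}.$$
Take $s=1/2$ for the first claim. For the second, take $s=1-1/u$ and apply Markov's inequality. ∎

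The protocol $\pi_{\rm sign}$ uses the linear estimator from one-bit compressed sensing [17]. Client $i$ extends $X_i$ to the unit vector $\tilde X_i=(X_i,\sqrt{1-\|X_i\|^2})$. For $j=1,\dots,c$, public randomness independently selects a uniform client $i_j$ and a standard Gaussian vector $G_j\in\mathbb R^{d+1}$. Client $i_j$ sends the sign of $\langle G_j,\tilde X_{i_j}\rangle$.

Let $G_j'$ consist of the first $d$ coordinates of $G_j$. The server outputs
$$\hat X=\frac1c\sum_{j=1}^cY_j,\qquad Y_j=\sqrt{\pi/2}\;\operatorname{sign}\langle G_j,\tilde X_{i_j}\rangle\,G_j'.$$

**Lemma 3.** *The protocol $\pi_{\rm sign}$ has cost $c$. With perfect randomness it satisfies, for every $X^n$,*
$$\mathbb E\exp\Big(\frac c{8\pi}\|\hat X-\bar X\|^2-d\Big)\le1 .$$

*Proof.* For a unit vector $x$ we have $\mathbb E[G\operatorname{sign}\langle G,x\rangle]=\sqrt{2/\pi}\,x$. Hence $\mathbb EY_j=\bar X$. If $Y_j'$ is an independent copy of $Y_j$, convexity gives
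$$\mathbb Ee^{\langle w,Y_j-\bar X\rangle}\le\mathbb Ee^{\langle w,Y_j-Y_j'\rangle}\le\mathbb E\cosh(2\langle w,Y_j\rangle)=e^{\pi\|w\|^2}.$$
The equality holds because $\cosh$ is even, so the sign drops out. Thus $\hat X-\bar X$ is $(2\pi/c)$-sub-Gaussian, and Lemma 2 applies. ∎

## 3 Rotated spherical quantization

Fix a rate $b'>0$ and let $\nu=1/(4^{b'}-1)$. By [18], there is a code of $2^{b'd+o(d)}$ unit vectors such that every unit vector $x$ has a codeword $\Gamma(x)$ with $\langle x,\Gamma(x)\rangle\ge\sqrt{1-4^{-b'}}$.

In the protocol $\pi_{\rm rot}(\gamma)$, public randomness provides independent Haar orthogonal matrices $R_1,\dots,R_n$. Write $X_i=\|X_i\|x_i$ with $x_i$ a unit vector, and define
$$z_i=R_i^{-1}\Gamma(R_ix_i),\qquad g_i=\|X_i\|/\langle z_i,x_i\rangle .$$
Client $i$ sends the index of its codeword and a number $\tilde g_i$ within $1/d$ of $g_i$. The server outputs
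$$\hat X=\frac\gamma n\sum_{i=1}^n\tilde g_iz_i .$$
Since $g_i$ is bounded, each client sends $b'd+o(d)$ bits. The independent rotations and the scale $g_i$ are those of DRIVE and EDEN [3, 4], and so is the symmetry argument in the next lemma.

**Lemma 4.** *We have $g_iz_i=X_i+N_iZ_i$, where $0\le N_i\le\sqrt\nu$, and $Z_i$ is uniform on the unit sphere of $x_i^\perp$ and independent of $N_i$.*

*Proof.* The vector $g_iz_i-X_i$ is orthogonal to $x_i$. Its squared norm is $\|X_i\|^2(\langle z_i,x_i\rangle^{-2}-1)\le\nu$. If an orthogonal matrix $O$ fixes $x_i$, then replacing $R_i$ by $R_iO$ preserves the law of $R_i$ and multiplies this vector by $O^{-1}$. ∎

**Theorem 3.** *Let $n\ge2$ and $d\ge5$. With perfect randomness, the following bounds hold for every $X^n$.*

*(a) If $0<t<1$ and $\gamma=1/(1+\nu t)$, then*
$$\Pr\Big[\|\hat X-\bar X\|>\tfrac n{n-1}\sqrt{F_{b'}(t)}+\tfrac1d\Big]\le(3n)^d\,d^{n/2}\,(1-t)^{n(d-4)/2}.$$

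*(b) If $u>1$ and $\gamma=1$, then*
$$\Pr\Big[\|\hat X-\bar X\|>\sqrt{\tfrac{u\nu d}{n(d-1)}}+\tfrac1d\Big]\le e^{-dI(u)/2}.$$

*Proof.* The error vector is within $1/d$ of
$$W=\frac1n\sum_i\big(\gamma N_iZ_i-(1-\gamma)X_i\big).$$

(a) Fix a unit vector $w$. Write $w=x_i\cos\varphi_i+w_i\sin\varphi_i$ with $w_i$ a unit vector in $x_i^\perp$, and let $\zeta_i=\langle w_i,Z_i\rangle$. By Cauchy–Schwarz, the $i$th summand of $W$ has inner product at most $\sqrt{(1-\gamma)^2+\gamma^2\nu\zeta_i^2}$ with $w$. If $\frac1n\sum_i\zeta_i^2\le t$, concavity of the square root therefore gives
$$\langle w,W\rangle\le\sqrt{(1-\gamma)^2+\gamma^2\nu t}=\sqrt{F_{b'}(t)} .$$

The $\zeta_i$ are independent, with density $C_d(1-\zeta^2)^{(d-4)/2}$ on $[-1,1]$, where $C_d\le\sqrt d/2$. Hence $\mathbb E(1-\zeta_i^2)^{-(d-4)/2}\le\sqrt d$. If $\frac1n\sum_i\zeta_i^2>t$, then $\prod_i(1-\zeta_i^2)<(1-t)^n$ by the AM–GM inequality. By Markov's inequality, this has probability at most $d^{n/2}(1-t)^{n(d-4)/2}$.

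Finally, take a union bound over a $(1/n)$-net of the sphere with at most $(3n)^d$ points.

(b) Each $N_iZ_i$ is $\nu/(d-1)$-sub-Gaussian, so $W$ is $\nu/(n(d-1))$-sub-Gaussian. Apply Lemma 2. ∎

## 4 Entropy MSE trade-off

To run a protocol from a weak seed, we fix a table of random strings in advance and use the seed as an index. The next lemma is the usual probabilistic construction of extractors [14, 15], used here in the manner of Newman's theorem [19].

**Lemma 5.** *Let $\mathcal X$ be a finite set of inputs and let $\omega$ be the random string of a protocol. Suppose that $\mathbb E_\omega e^{f(\omega,X^n)}\le2$ for all $X^n\in\mathcal X$. Then there is a table $(\omega_s)$, indexed by $s\in\{0,1\}^{h+\Delta}$, such that for all $X^n\in\mathcal X$ and all admissible $U$,*
$$\mathbb Ef(\omega_U,X^n)\le\tau:=\Delta\ln2+2+2^{-h}\ln|\mathcal X| .$$

*Proof.* Let $K=2^h$. The expectation is at most the average of the $K$ largest values of $f(\omega_s,X^n)$.

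Draw the entries of the table independently. For a fixed input and a fixed set of $K$ seeds, the average exceeds $\tau$ with probability at most $2^Ke^{-K\tau}$. There are at most $|\mathcal X|(e2^\Delta)^K$ choices of input and set. The union bound is therefore at most $(2/e)^K<1$. ∎

Applying this lemma to one fine net would lose a logarithmic factor. We avoid the loss by treating each scale separately.

**Corollary 1.** *With $t$ as in Theorem 1, $\mathcal E(c,h,\Delta)=O(F_b(t))$.*

*Proof.* Let $A=d+\Delta+nd2^{-h}$, and let $\mathcal N\subset S^d$ be a $\frac12$-net with at most $5^d$ points. By Lemmas 3 and 5, for each integer $c'\ge1$ there is a protocol of cost $c'$ whose MSE on $\mathcal N^n$ is at most $24\pi A/c'$ under every admissible seed distribution.

Expand $X_i=\sum_{j\ge0}2^{-j}X_i^{(j)}$ with $X_i^{(j)}\in\mathcal N$. Estimate the mean of the $X_i^{(j)}$ with budget $c_j=\lfloor c2^{-j-1}\rfloor$, or by zero if $c_j=0$. In either case its MSE is at most $96\pi A2^j/c$. All scales use the same seed. The triangle inequality in $L^2$ gives
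$$\sqrt{\mathcal E}\le\sum_{j\ge0}2^{-j/2}\sqrt{96\pi A/c}.$$
The server can also output zero, so $\mathcal E=O(\min(1,A/c))$. This proves the claim for $b<3$, where $4^b-1\le21b$.

Now let $b\ge3$. Each client first spends $(\lfloor b\rfloor-1)d$ bits to name a net point within $12\cdot2^{-b}$ of $X_i$. We apply the previous bound to the residuals, with budget $nd$. The MSE is $O(4^{-b}t)$, and $4^{-b}t\le F_b(t)$. ∎

The upper bound on $\mathcal Q$ in Theorem 1 follows from (1) by letting $h\to\infty$.

**Corollary 2.** *The upper bounds in Theorem 2 hold.*

*Proof.* In case (a), fix $\varepsilon>F_b(1-4^{-\lambda})$. In case (b), fix $n\ge2$ and $\varepsilon>u/(n(4^b-1))$.

Apply Theorem 3 with $b'$ slightly below $b$. In case (a) take $t$ slightly above $1-4^{-\lambda}$, and in case (b) replace $u$ by a slightly larger number. We obtain protocols, eventually of cost at most $c$, whose squared error exceeds $\varepsilon$ with probability at most $\delta=2^{-\Delta}e^{-\Omega(nd)}$. Call this event a failure.

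Fix $\eta\in(0,1)$ and an integer $j\ge1$. The clients round their inputs to an $\eta$-net of $S^d$, so $\ln|\mathcal X|\le nd\ln(3/\eta)$. The server projects its output onto $S^d$.

Apply Lemma 5 to $f=\ln(1/\delta)\,\mathbf 1[\text{failure}]$, with parameters $(h-j,\Delta+j)$. Since $h\to\infty$, eventually $\tau<\ln(1/\delta)$. Hence fewer than $2^{h-j}$ seeds fail on each input, and a source of min-entropy $h$ fails with probability at most $2^{-j}$. The MSE is thus at most $(\sqrt\varepsilon+\eta)^2+4\cdot2^{-j}$. Let $\eta\to0$ and $j\to\infty$. ∎

## 5 Lower bounds

The lower bound of [1] reduces to statistical estimation. We work directly with the volumes of the boxes. Volume arguments for mean estimation also appear in [20], and the rearrangement inequality below was applied to entropies of sums in [21].

Let $V_d$ be the volume of $S^d$. The *volume radius* of a set $A\subset\mathbb R^d$ is $(\operatorname{vol}(A)/V_d)^{1/d}$. Throughout this section, $B_1,\dots,B_n$ are independent and uniform on $S^d$. We use the following special case of the Rogers–Brascamp–Lieb–Luttinger inequality.

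**Lemma 6** ([22, 23]). *Let $X_1,\dots,X_n$ be independent, with $X_i$ uniform on a set of volume radius $r_i>0$. If $T$ has volume radius at most $s$, then*
$$\Pr[\bar X\notin T]\ge\Pr\Big[\Big\|\frac1n\sum_ir_iB_i\Big\|>s\Big].$$

Let $\rho$ denote the geometric mean of the $r_i$, so that $\frac1n\sum_ir_i\ge\rho$.

In Sections 5.1 and 5.2 the inputs are independent and uniform on $S^d$, and independent of the seed. Call a box *large* if it has probability at least $2^{-c-1}$. For every seed, the input lies in a large box with probability at least $1/2$. Conditionally on a large box, Lemma 6 applies with
$$\rho\ge2^{-b-1/(nd)}.\tag{3}$$

### 5.1 All parameters

**Theorem 4.** *Let $t_0=\min(1,\frac1n+\frac\Delta{nd})$. If $\Delta\ge8$, then $\mathcal Q(c,\Delta)=\Omega(F_b(t_0))$. For all $\Delta\ge0$, $\mathcal E(c,h,\Delta)=\Omega(F_b(2^{-h}))$.*

*Proof.* We first show that, for every $b$ and every $\Delta\ge8$,
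$$\mathcal Q(c,\Delta)=\Omega(4^{-b}t_0).\tag{4}$$

Fix a large box. For a group $g$ of clients, let $W_g=\sum_{i\in g}r_iB_i$ and $s_g=\sum_{i\in g}r_i^2$. Then $\mathbb E\|W_g\|^2\ge s_g/3$ and $\mathbb E\|W_g\|^4\le3s_g^2$. The Paley–Zygmund inequality gives
$$\Pr[\|W_g\|^2>s_g/6]\ge1/108 .$$

Let $g$ contain all clients, and apply Lemma 6 to a ball around $\hat X$. By (3), the squared error exceeds $4^{-b}/(24n)$ with overall probability at least $1/216>2^{-8}$. This proves (4) when $\Delta<10d$.

Otherwise, let $m=\min(n,\lfloor\Delta/(10d)\rfloor)$ and split the clients into $m$ nonempty groups of size at most $2n/m$. The direction of $W_g$ is uniform and independent of its norm. A cap of angular radius $60^\circ$ has measure at least $3^{-d}$, and $3^{-d}/108>2^{-9d}$. Hence, with probability greater than $2^{-9dm}$, the first coordinate of every $W_g$ satisfies
$$W_g(1)>\frac12\sqrt{\frac{s_g}6}\ge\sqrt{\frac m{48n}}\sum_{i\in g}r_i .$$
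By Lemma 6 and (3), the squared error exceeds $4^{-b}m/(192n)$ with probability greater than $2^{-9dm-1}\ge2^{-\Delta}$. Since $m/n=\Omega(t_0)$, this proves (4).

If $b\ge1$, then $F_b(t_0)\le\frac43\,4^{-b}t_0$, and the first claim follows. If $b<1$, then $F_b(t_0)\le\min(1,(d+\Delta)/c)$. In this case let $n'=\max(1,\lceil c/d\rceil)\le n$. A protocol for $n$ clients yields one for $n'$ clients: copy each input $\lfloor n/n'\rfloor$ times, pad with zeros, and rescale the output. The cost is unchanged, and the squared error grows by a factor of at most $4$. Applying (4) with $n'$ clients gives
$$\mathcal Q(c,\Delta)=\Omega\Big(\min\Big(1,\frac{d+\Delta}{c+d}\Big)\Big)=\Omega(F_b(t_0)).$$

For the second claim, fix $j\le2^h$ seeds. The common refinement of their partitions has at most $2^{jc}$ boxes, so one of its boxes has $\rho\ge2^{-jb}$. All $j$ estimates are constant on this box.

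Let $s<\rho$. By Lemma 6, the box contains an input whose mean is at distance at least $s$ from the average of the $j$ estimates. On this input the $j$ squared errors sum to at least $js^2$. Using a uniform distribution on $2^h$ seeds that include these $j$, we obtain
$$\mathcal E(c,h,\Delta)\ge j\,2^{-h}\,4^{-jb}.$$
Take $j=1$ if $b\ge1$, and $j=\min(2^h,\lfloor1/b\rfloor)$ otherwise. ∎

We have $F_b(t)\le F_b(t_0)+F_b(2^{-h})$. Therefore Theorem 4, inequality (1) and Corollary 1 prove Theorem 1.

### 5.2 Deficiency of order $nd$

Applying Lemma 6 to a single ball can give at best $4^{-b}t$ in place of $F_b(t)$. To close the gap, we count only failures on inputs whose mean is large. Such inputs are exponentially rare, which makes the protocol's guarantee more restrictive. In Lemma 6, on the other hand, excluding a second ball only doubles the volume of $T$.

We need the following volume estimate, which is proved in Appendix A.

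**Lemma 7.** *For $n\ge2$, $a>0$ and $0\le s\le1$, the set of $x^n\in(\mathbb R^d)^n$ with $\|\bar x\|\le a$ and $\frac1n\sum_i\|x_i-\bar x\|^2\le1-s$ has volume at most*
$$V_d^n\,(3\sqrt d)^n\,\big(e\,n\,a^2(1-s)^{n-1}\big)^{d/2}.$$

**Theorem 5.** *Fix $b>0$ and $0<\varepsilon<4^{-b}$. Suppose that a protocol of cost at most $bnd$ has squared error above $\varepsilon$ with probability at most $\delta$ on every input. Then, as $n,d\to\infty$,*
$$\delta\ge\Big(\frac{1-4^b\varepsilon}{1-\varepsilon}\Big)^{nd/2}e^{-o(nd)} .$$

*Proof.* Let $E$ be the event that both $\|\hat X-\bar X\|^2>\varepsilon$ and $\|\bar X\|^2>\varepsilon$. The guarantee holds for each input, so $\Pr[E]\le\delta\Pr[\|\bar X\|^2>\varepsilon]$. Since $\frac1n\sum_i\|X_i-\bar X\|^2\le1-\|\bar X\|^2$, Lemma 7 with $a=1$ gives
$$\Pr[E]\le\delta\,(1-\varepsilon)^{nd/2}e^{o(nd)} .$$

Now condition on the seed and on a large box. The event $E$ says that $\bar X$ avoids two fixed balls of radius $\sqrt\varepsilon$. Their union has volume radius at most $2^{1/d}\sqrt\varepsilon$.

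If every $B_i$ has first coordinate above $2^{b+2/d}\sqrt\varepsilon$, then (3) gives $\|\frac1n\sum_ir_iB_i\|>2^{1/d}\sqrt\varepsilon$. Lemma 6 therefore yields
$$\Pr[E]\ge\tfrac12\Pr\big[B_1(1)>2^{b+2/d}\sqrt\varepsilon\big]^n\ge(1-4^b\varepsilon)^{nd/2}e^{-o(nd)} .$$
The last step uses the density $(V_{d-1}/V_d)(1-x^2)^{(d-1)/2}$ of $B_1(1)$. Comparing the two bounds proves the theorem. ∎

With $\delta=2^{-\Delta}$ and $\Delta/(nd)\to\lambda$, we get $4^{-\lambda}\ge(1-4^b\varepsilon)/(1-\varepsilon)$. This is the inequality $\varepsilon\ge F_b(1-4^{-\lambda})$. Together with (1) and Corollary 2, it proves Theorem 2(a).

### 5.3 Deficiency of order $d$

The proof above ignores factors of order $n^d$, which matter when $\Delta=\Theta(d)$. We refine it in two ways. We translate all inputs by a common random vector, and we cut the boxes into thin slabs before rearranging.

Let $D=4^{-b}$ and $\kappa=4^b-1$. In this subsection, $o(1)$ refers to $d\to\infty$ with $n$ fixed. The next two lemmas are proved in Appendix A.

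**Lemma 8.** *Let $n\ge2$ and $1\le v<n$. If $r_1,\dots,r_n>0$ have geometric mean $\rho$, then*
$$\Pr\Big[\Big\|\frac1n\sum_ir_iB_i\Big\|^2>\frac{\rho^2v}n\Big]\ge\Big(v\Big(\frac{n-v}{n-1}\Big)^{n-1}-o(1)\Big)^{d/2}.$$
*The bound is uniform in the $r_i$ and in $v$ on compact subsets of $[1,n)$.*

**Lemma 9.** *Let $u>1$ and $v(\beta)=\max\{1,(u/\kappa-\beta^2)/D\}$. For real $\alpha,\beta$ and $p\ge Dv(\beta)$, put*
$$w=\alpha^2+p,\qquad q=\frac{(\alpha+\beta)^2p}{\beta^2+p}.$$
*Then $q\le w$ and $q\,e^{1-w}\,e^{I(v(\beta))}\le e^{I(u)}$.*

**Theorem 6.** *Fix $b>0$, $u>1$ and a sufficiently large $n$, and let $a=n^{-1/4}$. Suppose that, for each $d$ in an infinite sequence, a protocol of cost at most $bnd$ has squared error above $u/(\kappa n(1+a)^2)$ with probability at most $\delta$ on every input. Then*
$$\liminf_{d\to\infty}\delta^{2/d}\ge e^{-I(u)}\big(1-O(a)\big),$$
*where the implied constant depends only on $b$ and $u$.*

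*Proof.* Rescale the protocol so that it accepts inputs of norm at most $1+a$. It then *fails*, meaning that $n\|\hat X-\bar X\|^2>u/\kappa$, with probability at most $\delta$. After a projection we may assume that $\|\hat X\|\le1+a$.

Let $X_i=\theta+B_i$, where $\theta$ is independent and uniform on $aS^d$. Let $\chi$ be the unit vector along $\hat X-\theta$, or a fixed unit vector if $\hat X=\theta$. Write
$$\sqrt n(\bar X-\theta)=\alpha\chi+z,\qquad\sqrt n(\hat X-\bar X)=\beta\chi-z,\qquad z\perp\chi,\qquad p=\|z\|^2 .$$
The triple $(\alpha,\beta,p)$ lies in a bounded set that does not depend on $d$. In the notation of Lemma 9, $w/n=\|\bar X-\theta\|^2$, and $q/n$ is the squared distance from $\theta$ to the line through $\bar X$ and $\hat X$.

Let $E$ be the event $p>Dv(\beta)$. On $E$ we have $\beta^2+p>u/\kappa$, so the protocol fails. We bound
$$M=\mathbb E\big[\mathbf 1_E\,e^{dI(v(\beta))/2}\big]$$
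from both sides. Note that $1\le v(\beta)\le u/(1-D)<n$.

*Lower bound on $M$.* Fix the seed and $\theta$, and restrict the boxes to $(\theta+S^d)^n$. The vector $\chi$ is constant on each box. Cut each factor of the box into at most $2d$ slabs of width $1/d$, orthogonal to $\chi$.

This produces at most $2^{bnd}(2d)^n$ boxes. On each of them, $\alpha$ and $\beta$ vary by $o(1)$. With probability at least $1/2$, the input lies in such a box with $\rho^2\ge D-o(1)$.

Condition on one of these boxes, and write $v(\beta)=v+o(1)$ on it. Outside $E$, the mean $\bar X$ lies in a fixed cylinder of length $2$ and squared radius $(Dv+o(1))/n$. Since $V_{d-1}/V_d=e^{o(d)}$, the squared volume radius of this cylinder is also $(Dv+o(1))/n$. Lemmas 6 and 8 give
$$\Pr[E\mid\text{box}]\ge\Big(v\Big(\frac{n-v}{n-1}\Big)^{n-1}-o(1)\Big)^{d/2}.$$
We have $v(\frac{n-v}{n-1})^{n-1}=e^{-I(v)}(1-O(1/n))$ uniformly in $v$. Hence
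$$M\ge\big(1-O(1/n)-o(1)\big)^{d/2}.\tag{5}$$

*Upper bound on $M$.* Divide the range of $(\alpha,\beta,p)$ into cubes of side $1/d$. There are $e^{o(d)}$ of them. Consider the event that $E$ holds and that the triple lies in a given cube. Since $p\ge D$ on $E$, the quantities $w$, $q$ and $v(\beta)$ are constant on this event up to $o(1)$.

On this event, $X^n$ lies in the fixed set defined by
$$\|\bar X\|\le a+\sqrt{w/n}+o(1),\qquad\frac1n\sum_i\|X_i-\bar X\|^2\le1-\frac wn+o(1).$$
Lemma 7 bounds the volume of this set. For each valid input in it, the seed causes a failure with probability at most $\delta$. Given the input and such a seed, $\theta$ must lie in a cylinder of length $2a$ and squared radius $q/n+o(1)$ around the line through $\bar X$ and $\hat X$. This cylinder has volume at most $V_d(q/n+o(1))^{d/2}$.

The joint density of $(\theta,X^n)$ is at most $a^{-d}V_d^{-(n+1)}$. Multiplying these four bounds, and using $\sqrt{w/n}/a=a\sqrt w$, we find that the event has probability at most
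$$\delta\Big(e\,q\,(1-w/n)^{n-1}(1+a\sqrt w)^2+o(1)\Big)^{d/2}\le\delta\Big(q\,e^{1-w}e^{3a\sqrt w}+o(1)\Big)^{d/2}.$$
The inequality uses $w\le n$, which implies $w/n\le a\sqrt w$.

Choose $w_0$, depending only on $b$ and $u$, such that $we^{1-w+3\sqrt w}e^{I(u/(1-D))}\le1$ for all $w\ge w_0$. For cubes with $w\ge w_0$ we use $q\le w$. For the other cubes we use the second inequality of Lemma 9. Summing over the cubes gives
$$M\le\delta\big(e^{I(u)+3a\sqrt{w_0}}+o(1)\big)^{d/2}.$$
Comparing this with (5) proves the theorem. ∎

Now let $\Delta/d\to\ell$, and take any $u'>1$ with $I(u')<\ell\ln4$. For large $n$, the conclusion of Theorem 6 for $u'$ is false when $\delta=2^{-\Delta}$. Therefore
$$\liminf_{d\to\infty}n\,\mathcal Q(c,\Delta)\ge\frac{u'}{\kappa(1+n^{-1/4})^2}.$$
Together with (1) and Corollary 2, this proves Theorem 2(b).

## 6 Practical considerations and applications

**Weak sources without tables.** Suppose that the weak source supplies the protocol's entire random string, with density at most $2^\Delta$ relative to the intended law. Then no table is needed. Jensen's inequality and Lemma 3 bound the MSE of $\pi_{\rm sign}$ by $8\pi(d+\Delta)/c$.

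The same argument applies to the variable length protocol of [1], with about $\sqrt d$ levels and no client sampling. Its rounding errors are independent and of size $O(1/\sqrt d)$, so its error vector is $O(1/(nd))$-sub-Gaussian. Its MSE is therefore $O((d+\Delta)/(nd))$. With perfect coins, the guarantees in [1] for variable length coding and for the Hadamard rotation differ by a factor of $\log d$. By Lemma 1, at $\Delta=d/2$ the two protocols differ by a factor of order $d$.

**Reusing a seed in power iteration.** Suppose that the server broadcasts the current iterate with $\ell$ bits per coordinate. Each client's update is a fixed function of that iterate, with values in $S^d$. Every input that can ever occur then belongs to a fixed list of $2^{\ell d}$ tuples. By Lemma 3, a single perfect seed for $\pi_{\rm sign}$ gives
$$\mathbb E\,\sup_{\text{all rounds}}\|\hat X-\bar X\|^2\le\frac{8\pi(1+\ell)d}{c},$$
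although the iterates depend on the seed.

For $\pi_{\rm rot}(1)$, Theorem 3(b) and a union bound give squared error at most $(u+o(1))/(n(4^b-1))$ in every round, with probability tending to one as $d\to\infty$. Here $u\approx3.7$ for $\ell=1$, and $u\approx14.8$ for $\ell=8$.

**What remains open.** The seed tables and the spherical codes are not explicit. We have not determined the exact constant for fixed $n$, or in the range where the term $2^{-h}$ dominates. Our proof of the lower bound in Theorem 2(b) also requires $d\to\infty$ before $n\to\infty$.

## A Proofs of Lemmas 7, 8 and 9

*Proof of Lemma 7.* The map $x^n\mapsto(\sqrt n\,\bar x,(x_i-\bar x)_i)$ is an isometry onto its image. It carries the set to a product of two balls. One has radius $\sqrt n\,a$ and dimension $d$. The other has radius $\sqrt{n(1-s)}$ and dimension $(n-1)d$.

Stirling's formula gives $V_N\le(2\pi e/N)^{N/2}\le3\sqrt N\,V_N$ for all $N\ge1$. Hence
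$$V_{(n-1)d}\le\big(3\sqrt d\,V_d\,(n-1)^{-d/2}\big)^{n-1}.$$
Multiply the two volumes and use $(n/(n-1))^{n-1}\le e$. ∎

*Proof of Lemma 8.* Fix $v'\in(v,n)$. Let $C$ be the $n\times n$ matrix with unit diagonal and off-diagonal entries $(v'-1)/(n-1)>0$. It is positive definite, and $\det C=v'(\frac{n-v'}{n-1})^{n-1}$.

Write $B_i=L_iG_i/\|G_i\|$, with independent standard Gaussian vectors $G_i$ and independent radii $L_i$. Change the law so that the $d$ vectors $(G_1(j),\dots,G_n(j))$ are independent $N(0,C)$.

Under the new law, the law of large numbers shows that two things hold with probability tending to one. The Gram matrix of the $B_i$ is $C+o(1)$. Since $\operatorname{tr}C=n$, the log-likelihood ratio of the new law to the old is $-\frac d2\ln\det C+o(d)$. Under the original law, the Gram matrix is therefore $C+o(1)$ with probability at least $(\det C)^{d/2}e^{-o(d)}$.

On this event, apply the AM–GM inequality separately to the diagonal and the off-diagonal terms. For large $d$,
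$$\Big\|\sum_ir_iB_i\Big\|^2\ge(1-o(1))\sum_{i,j}C_{ij}r_ir_j\ge(1-o(1))\,n\rho^2v'>n\rho^2v .$$
Now let $v'\downarrow v$. The event does not depend on the $r_i$. Uniformity in $v$ follows because the probability is monotone in $v$ and the limiting bound is continuous. ∎

*Proof of Lemma 9.* Cauchy–Schwarz gives $(\alpha+\beta)^2p\le(\alpha^2+p)(p+\beta^2)$, which is $q\le w$. If $v(\beta)\le u$, the second claim follows from $we^{1-w}\le1$ and the monotonicity of $I$ on $[1,\infty)$.

Suppose that $v(\beta)>u$. Let $p_0=Dv(\beta)=u/\kappa-\beta^2$, so that $p_0>Du$. For $p\ge p_0$,
$$\frac{\partial}{\partial p}\ln\Big(\frac{p\,e^{-p}}{\beta^2+p}\Big)=\frac{\beta^2}{p(\beta^2+p)}-1\le\frac1{p_0}-\frac\kappa u-1\le\frac1u-1<0,$$
where we used $1/D-\kappa=1$. It therefore suffices to take $p=p_0$.

Put $y=\alpha^2+\kappa\beta^2$. Direct substitution gives
$$q\,e^{1-w}\,e^{I(p_0/D)}=\frac{e^{u}}u\,\kappa D(\alpha+\beta)^2e^{-y}.$$
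By Cauchy–Schwarz, $\kappa D(\alpha+\beta)^2\le\kappa D(1+1/\kappa)\,y=y$. Since $ye^{-y}\le e^{-1}$, the right-hand side is at most $e^{u-1}/u=e^{I(u)}$. ∎
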